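# Quantized Consensus under Data-Rate Constraints and DoS Attacks: A Short Proof with a Corrected Initial Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Ran, Feng, Li, and Xie on practical output consensus of uncertain strict-feedback agents under finite data rate and Denial-of-Service (DoS) attacks, with one hypothesis corrected. The graph is connected and undirected, the disturbances and their derivatives are bounded, the zero dynamics are bounded-input-bounded-state stable, and the initial states lie in a compact set. We compare each agent with an ideal integrator driven by the actual network input. The observer error then becomes a small measurement noise, and the network analysis reduces to a one-step induction. The protocol, the gains, and the number of quantization levels are unchanged, and the attack need only let infinitely many transmissions through. The corrected hypothesis is the lower bound on the initial scaling: examples show that the stated bound permits quantizer saturation and even divergence. For zoom factors $\gamma_1\ge 1/2$, which include all three-level designs, we add only that the first sample lie inside the quantizer's range. For $\gamma_1<1/2$, it suffices to divide the stated bound by $2\gamma_1$.

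## I. Introduction

Agents that seek agreement over a digital network can send only finitely many bits per message, and an attacker can prevent the messages from arriving. If the agent dynamics are also unknown, a convergence proof must control estimation, quantization, and packet loss together. This paper shows how to separate these three effects for the zooming-in and holding protocol of [1].

### A. Literature Review

Dynamic encoders for average consensus were studied in [2]. Li, Fu, Xie, and Zhang [3] proved that a three-level quantizer with geometrically decaying scale suffices for integrators on a connected undirected graph. Ran and Xie [4] extended this to uncertain nonlinear agents, using an extended state observer (ESO) and a positive floor on the scale.

A widely used DoS model was introduced in [5]. For linear agents, the quantizers of [6], [7] zoom out during attacks. Ran, Feng, Li, and Xie [1] instead hold the scale fixed, which lets them tolerate any bounded number of consecutive losses. Holding was later used for Nash equilibrium seeking [8].

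To our knowledge, the only proof of the main theorem of [1] is the one given there, which follows the pattern of [3], [4]. It carries four observer-error terms through each attack interval, diagonalizes the Laplacian, and unrolls the recursion into a five-term sum. Its observer analysis and its network analysis each split into three cases, and the former assumes that the states are bounded. All references to [1] concern its arXiv version; we have not compared the journal text.

### B. Main Contribution

*Our contribution is a proof of Theorem 1 of [1], with its bound on the initial scaling corrected, that uses one observer estimate and one induction step.* Its features are the following.

1. The observer error never enters the consensus recursion. The ideal integrators preserve their average exactly and stand still during attacks, so no error is summed over time.
2. The induction starts at time zero and treats the decaying and constant phases of the scale together. It needs no change of basis and no unrolled sum.
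3. Boundedness of the states is proved for sufficiently large observer saturation levels. The error bounds are uniform over all attacks that let infinitely many transmissions through.

The theorem as stated in [1] is false for some of the parameters it allows, so a correction is unavoidable. Remark 2 gives the exact relation between the two statements.

Several ingredients are borrowed. The protocol is from [1], and the constant $K_1$ and the norm estimates behind it are from [3]. The smallness of the integrated observer error appears in [1], where it is derived component by component. Exit-time arguments are standard for high-gain observers [9]. The ideal integrators are analogous to the virtual iterates used to analyze error feedback [10].

Section II formulates the problem. Section III recalls the protocol and states the results, Section IV gives the counterexamples, and Section V concludes. The main proof is in the Appendix.

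## II. Preliminaries and Problem Formulation

### A. Notation

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and their induced matrix norms, and $\mathbf 1$ for the all-ones vector. The notation $O(\cdot)$ refers to small $\varepsilon>0$. Its constants do not depend on $\varepsilon$, on time, on the attack, or on the initial state within the given compact set.

### B. Graph Theory

The $N\ge2$ agents are the nodes of a simple graph with Laplacian $\mathcal L$ and maximum degree $d^*$. If the graph is undirected and connected, then $\mathcal L$ is symmetric, $\mathcal L\mathbf 1=0$, and $\|\mathcal L\|_\infty=2d^*$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le 2d^*$.

### C. Problem Formulation

Agent $i$ obeys

$$
\begin{aligned}
\dot x_{ij}&=f_{ij}(x_{i1},\dots,x_{ij})+x_{i,j+1},\quad 1\le j<r,\\
\dot x_{ir}&=f_{ir}(x_i,z_i,\omega_i)+u_i,\\
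\dot z_i&=f_{i0}(x_i,z_i,\omega_i),\qquad y_i=x_{i1}.
\end{aligned}\tag{1}
$$

The functions $f_{ij}\in C^{r+1-j}$, $1\le j\le r$, and $f_{i0}\in C^1$ are unknown. Only $y_i$ is measured.

*Assumption A1:* The graph is connected and undirected.

*Assumption A2:* Each $\omega_i$ is bounded and has a bounded derivative.

*Assumption A3:* The zero dynamics are bounded-input-bounded-state stable. That is, given compact sets for $z_i(0)$ and for $(x_i,\omega_i)$, the state $z_i$ stays in a fixed compact set as long as $(x_i,\omega_i)$ stays in the given one.

The quantizer $q$ rounds to the nearest integer in $[-K,K]$, with ties rounded away from zero. Thus

$$
|\nu-q(\nu)|\le\tfrac12\quad\text{if }|\nu|\le K+\tfrac12. \tag{2}
$$

It is *saturated* if $|\nu|>K+\frac12$.

Transmissions are attempted at the times $kT$, and an attack blocks all links at once. Let $H_v$ be the set of indices $k$ at which transmission succeeds, with $0\in H_v$. Acknowledgments tell every agent immediately whether $k\in H_v$.

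*Assumption A4:* The set $H_v$ is infinite.

This is weaker than the corresponding assumption in [1], which requires the gaps in $H_v$ to be bounded.

## III. Quantized Consensus of Uncertain Nonlinear Multi-Agent Systems

### A. Protocol Design

Put $\rho_{ij}=y_i^{(j-1)}$ for $1\le j\le r$. Each $\rho_{ij}$ equals $x_{ij}$ plus a function of $x_{i1},\dots,x_{i,j-1}$. Hence $x_i\mapsto\rho_i=[\rho_{i1},\dots,\rho_{ir}]^{\rm T}$ is a global change of coordinates, in which

$$
\dot\rho_{ij}=\rho_{i,j+1}\ \ (j<r),\qquad \dot\rho_{ir}=\rho_{i,r+1}+u_i,\qquad \rho_{i,r+1}:=F_i(\rho_i,z_i,\omega_i), \tag{3}
$$

with $F_i\in C^1$. Choose a Hurwitz polynomial $P(\lambda)=k_1+k_2\lambda+\dots+k_r\lambda^{r-1}$ with $k_r=1$. (The exponents are misprinted in Lemma 1 of [1]; this is the polynomial its proof uses.) Set

$$
h_i=\sum_{j=1}^r k_j\rho_{ij}=P(\mathrm d/\mathrm dt)\,y_i. \tag{4}
$$

*Lemma 1: There is a constant $G$, depending only on $P$, such that*
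$$\|\rho_i(t)\|\le G\Big(\|\rho_i(0)\|+\sup_{[0,t]}|h_i|\Big).$$
*If $h_i$ is bounded on $[0,\infty)$, then for every constant $a$,*
$$\limsup_{t\to\infty}|y_i-a/k_1|\le G\limsup_{t\to\infty}|h_i-a|.$$

*Proof:* If $r=1$, then $y_i=h_i$. Otherwise $(\rho_{i1},\dots,\rho_{i,r-1})$ is the state of a linear system with input $h_i$, whose matrix is the Hurwitz companion matrix of $P$. The remaining coordinate $\rho_{ir}$ is given by (4). Variation of constants yields the first bound. Applied to $P(\mathrm d/\mathrm dt)(y_i-a/k_1)=h_i-a$, it yields the second. ∎

The ESO starts from zero and evolves by

$$
\begin{aligned}
\dot{\hat\rho}_{ij}&=\hat\rho_{i,j+1}+l_j\varepsilon^{-j}(y_i-\hat\rho_{i1}),\quad j<r,\\
\dot{\hat\rho}_{ir}&=\hat\rho_{i,r+1}+u_i+l_r\varepsilon^{-r}(y_i-\hat\rho_{i1}),\\
\dot{\hat\rho}_{i,r+1}&=l_{r+1}\varepsilon^{-r-1}(y_i-\hat\rho_{i1}).
\end{aligned}\tag{5}
$$

Let $E$ be the matrix with first column $-[l_1,\dots,l_{r+1}]^{\rm T}$, ones on the superdiagonal, and zeros elsewhere. The gains $l_j$ are chosen to make $E$ Hurwitz. Let $\bar\rho_{ij}$ be $\hat\rho_{ij}$ clipped to $[-M_j,M_j]$, where the levels $M_j>0$ do not depend on $\varepsilon$. Put $\bar h_i=\sum_{j=1}^rk_j\bar\rho_{ij}$.

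Write $\chi_i(k)$ and $\beta(k)$ for the encoder state and the scale at time $kT$. Initially $\chi_i(0)=0$ and $\beta(0)=\beta_0\ge\sqrt\varepsilon$. For $k\ge1$, the quantizer input is

$$
\nu_i(k)=\frac{\bar h_i(kT)-\chi_i(k-1)}{\beta(k-1)}. \tag{6}
$$

If $k\in H_v$, then

$$
\chi_i(k)=\chi_i(k-1)+\beta(k-1)\,q(\nu_i(k)),\qquad \beta(k)=\max\{\gamma_1\beta(k-1),\sqrt\varepsilon\}. \tag{7}
$$

If $k\notin H_v$, both quantities are held. Each neighbor's decoder runs the same recursion on the received symbols, so its output is $\chi_i(k)$.

Dropping the agent index to denote vectors in $\mathbb R^N$, the control is

$$
u_i=-\sum_{\ell=1}^r k_\ell\bar\rho_{i,\ell+1}+w_i, \tag{8}
$$

where, for $t\in[kT,(k+1)T)$,

$$
w(t)=\begin{cases}-c\mathcal L\chi(k),&k\in H_v,\\ 0,&k\notin H_v.\end{cases} \tag{9}
$$

### B. Convergence Analysis

Define the *ideal integrators*

$$
g(t)=h(0)+\int_0^t w(s)\,\mathrm ds. \tag{10}
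$$

They are driven by the network input of the actual closed loop. Since $\mathbf 1^{\rm T}w=0$, their average is always $h^*:=\frac1N\sum_ih_i(0)$. By (3), (4), and (8),

$$
h_i(t)-g_i(t)=\sum_{\ell=1}^r k_\ell\int_0^t(\rho_{i,\ell+1}-\bar\rho_{i,\ell+1})\,\mathrm ds. \tag{11}
$$

Let $(\rho_i(0),z_i(0))$ range over a compact set $\mathcal X\times\mathcal Z_i$, with $\|h(0)\|_\infty\le C_h$. Put $\tau_0=\varepsilon^{2/3}$ and $\rho_h=\max_{2\le i\le N}|1-cT\lambda_i|$. For $\gamma_1>\rho_h$, define

$$
\alpha=\frac{\sqrt N\,cT\lambda_N}{2(\gamma_1-\rho_h)},\qquad
K_1=\frac{1+2cTd^*}{2\gamma_1}+\frac{cT\lambda_N\,\alpha}{\gamma_1},\qquad
R=C_h+2\alpha\beta_0+1. \tag{12}
$$

This $K_1$ is the constant $K_1(c,\gamma_1)$ of [1].

As long as $\|h\|_\infty\le R$, Lemma 1 bounds $\rho_i$, and then A2 and A3 bound $z_i$ and $F_i$. This gives constants $M_j^*$ such that $|\rho_{ij}|\le M_j^*$ for $1\le j\le r+1$ on any such initial interval. They depend neither on $\varepsilon$ nor on the levels $M_j$.

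In [1], the levels are specified only by a design rule: they bound the true signals, and the clipping is inactive after the observer transient. That transient has length $O(\varepsilon\ln(1/\varepsilon))$, so for small $\varepsilon$ the rule gives, for all $i$ and $j$,

$$
|\rho_{ij}(t)|\le M_j\ \ (t\ge0),\qquad \bar\rho_{ij}(t)=\hat\rho_{ij}(t)\ \ (t\ge\tau_0). \tag{13}
$$

We cover this rule, and we also show that any levels $M_j>M_j^*$ satisfy it.

***Theorem 1:*** *Consider (1) under the protocol (5)–(9), with Assumptions A1 to A4 and initial states as above. Let*

$$
c\in\Big(0,\frac{2}{T\lambda_N}\Big),\qquad \gamma_1\in(\rho_h,1),\qquad K\ge\Big\lfloor K_1-\frac12\Big\rfloor+1, \tag{14}
$$

$$
\beta_0>\max\left\{\frac{C_h}{K+\frac12},\ \frac{2C_h(\gamma_1-\rho_h)}{cT\lambda_N}\right\}. \tag{15}
$$

*Suppose either that $M_j>M_j^*$ for all $j$, or that the solution obeys the design rule (13). Then there are $C,\varepsilon^\dagger>0$, independent of the initial state and of the attack, such that the following hold for $0<\varepsilon<\varepsilon^\dagger$:*

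- *The solution exists for all time, the agent states are bounded, and*
$$
|\rho_{ij}(t)-\hat\rho_{ij}(t)|\le C\varepsilon,\qquad t\ge\tau_0,\quad 1\le i\le N,\quad 1\le j\le r+1. \tag{16}
$$
- *The quantizer is never saturated, and*
$$
\limsup_{t\to\infty}|y_i(t)-h^*/k_1|\le C\sqrt\varepsilon,\qquad 1\le i\le N. \tag{17}
$$

*In particular, for any $\sigma>0$, the errors in (16) and $\limsup_{t\to\infty}|y_i-y_j|$ are at most $\sigma$ once $\varepsilon$ is small enough.*

*Proof:* See the Appendix. ∎

The upper limit is the intended meaning of the limit written in [1], since the outputs need not converge. The low-data-rate result of [1] follows directly.

***Theorem 2:*** *Fix any $K\ge1$ and $\epsilon_0\in(0,1)$. Let $\gamma_1=1-(1-\epsilon_0)cT\lambda_2$, where*

$$
0<cT<\min\left\{\frac{2}{\lambda_2+\lambda_N},\ \frac{2K\epsilon_0\lambda_2}{\sqrt N\lambda_N^2+2\epsilon_0\lambda_2d^*+(2K+1)(1-\epsilon_0)\epsilon_0\lambda_2^2}\right\}.
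$$

*Then (14) holds. Hence, under the other hypotheses of Theorem 1, including (15), three quantization levels suffice for every $N$.*

*Proof:* The first bound on $cT$ gives $\rho_h=1-cT\lambda_2$, so $\gamma_1-\rho_h=\epsilon_0cT\lambda_2>0$. After this substitution, $K_1<K+\frac12$ rearranges to the second bound. For integer $K$, this inequality is the last condition in (14). ∎

*Remark 1 (Arbitrary Initial Scaling):* Condition (15) is needed only to prevent saturation. For any $\beta_0>0$, the other conclusions hold along every solution on which the quantizer is not saturated. To see this, replace $\alpha$ by $\max\{\alpha,\sqrt NC_h/\beta_0\}$ in $R$ and in the Appendix, take $\theta=\frac12$, and keep only the second inequality of the induction (22).

*Remark 2 (Comparison with [1]):* In place of (15), Theorem 1 of [1] assumes

$$
\beta_0>\max\left\{\frac{2cT\lambda_NC_h}{\gamma_1(K+\frac12)},\ \frac{4C_h\gamma_1(\gamma_1-\rho_h)}{cT\lambda_N}\right\}. \tag{18}
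$$

Its proof treats the initial discrepancy $h(0)-\bar h(0)$ as small, although it equals $h(0)$. In fact $g\equiv h(0)$ on $[0,T]$, and the argument of the Appendix on this interval gives
$$\nu_i(1)=h_i(0)/\beta_0+O(\tau_0).$$

*(a) The case $\gamma_1\ge\frac12$.* Here (18) implies the second bound in (15). Theorem 1 therefore proves the statement of [1] whenever $\|h(0)\|_\infty<(K+\frac12)\beta_0$. Under the reverse strict inequality, the first sample saturates the quantizer and that statement is false. Every three-level design falls in this case: if $K=1$, then $3\gamma_1>1+2cTd^*\ge2-\rho_h>2-\gamma_1$.

*(b) The case $\gamma_1<\frac12$.* Here $cT\lambda_N\ge1-\rho_h>\frac12$, so (18) implies the first bound in (15). Dividing the right side of (18) by $2\gamma_1$ gives the second. Example 2 shows that (18) itself is insufficient. We do not classify the solutions that avoid saturation when (18) holds and (15) fails; Remark 1 gives the remaining conclusions for all of them.

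The bounds used in [4], and for linear agents in Theorem 3 of [1], already contain the first entry of (15). They also contain its second entry multiplied by $2\gamma_1+cT\lambda_N>1$, so they imply (15).

## IV. Examples

These examples justify replacing (18) and are not used in the proof of Theorem 1. In both, $r=1$ and $T=1$, and there are no zero dynamics, disturbances, or attacks.

We use one consequence of Proposition 1 and the exit-time argument in the Appendix. As long as $g_i$ and $F_i(g_i)$ stay a fixed distance inside the levels $M_1$ and $M_2$, we have $\bar h(k)=g(k)+O(\tau_0)$ for $k\ge1$.

### A. Example 1: Saturation at the First Sample

Take two adjacent agents $\dot y_i=u_i$, with $y(0)=(1,-1)$ and $C_h=1$. Let

$$c=0.05,\qquad \gamma_1=0.91,\qquad K=1,\qquad \beta_0=0.5.$$

Then $\rho_h=0.9$ and $K_1=(1.1+\sqrt2)/1.82<1.5$, and the right side of (18) is $0.364$. Thus (14) and (18) hold. However, for any $M_1>1$ we have $\nu_1(1)\to2>K+\frac12$ as $\varepsilon\to0$.

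In the notation of the Appendix, $\|p(1)\|_\infty=0.45$, $\|\delta(1)\|<1.35$, $\beta(1)=0.455$, and $\alpha>7$. So the induction (22) can be started at $k=1$. For large levels, the solution therefore obeys the design rule (13), although the quantizer has saturated.

### B. Example 2: Divergence for a Small Zoom Factor

Take the complete graph with $N=25$. Let $\dot y_1=y_1+u_1$ and $y_1(0)=1840$, and let $\dot y_i=u_i$ and $y_i(0)=-1840$ for $i\ge2$. Choose

$$c=\tfrac1{25},\qquad \gamma_1=\tfrac16,\qquad K=102,\qquad \beta_0=216,\qquad C_h=1840,$$

and any fixed $M_1,M_2\ge2000$. Then $\rho_h=0$ and $K_1=98.76$, and the right side of (18) is less than $215.5$. Thus (14), (18), and the first bound in (15) all hold.

Agents $2,\dots,25$ move identically. With $D=\chi_1-\chi_2$, we have $(w_1,w_2)=(-\frac{24}{25}D,\frac1{25}D)$. For small $\varepsilon$, the first four samples for agents 1 and 2 are as follows.

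| $k$ | $\beta(k-1)$ | $g(k)$ | $\lim_{\varepsilon\to0}\nu(k)$, rounded | $\chi(k)$ |
|---|---|---|---|---|
| 1 | 216 | $(1840,\,-1840)$ | $(8.52,\,-8.52)$ | $(1944,\,-1944)$ |
| 2 | 36 | $(-1892.48,\,-1684.48)$ | $(-106.57,\,7.21)$ | $(-1728,\,-1692)$ |
| 3 | 6 | $(-1857.92,\,-1685.92)$ | $(-21.65,\,1.01)$ | $(-1860,\,-1686)$ |
| 4 | 1 | $(-1690.88,\,-1692.88)$ | $(169.12,\,-6.88)$ | $(-1758,\,-1693)$ |

The quantizer saturates at $k=2$ and $k=4$. Since $\beta(j)\le6^{3-j}+\sqrt\varepsilon$, the later updates give

$$
D(k)\le-65+204\big(\tfrac15+k\sqrt\varepsilon\big)\le-20,\qquad 4\le k\le0.02/\sqrt\varepsilon.
$$

Hence $w_1\ge19$ on a time interval whose length tends to infinity as $\varepsilon\to0$.

The proof of Proposition 1 shows that $|u_i|\le U$ at all times, with $U$ independent of $\varepsilon$. On bounded time intervals, while $-1900\le y_1\le U+1$, Proposition 1(i) gives $\bar\rho_{12}\le y_1+1$. Therefore $\dot y_1=y_1-\bar\rho_{12}+w_1\ge18$ after time 4, and $y_1$ reaches $U+1$. From then on $\dot y_1\ge y_1-U$, whereas $|\dot y_2|\le U$. Thus $|y_1-y_2|\to\infty$ for every sufficiently small $\varepsilon$.

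If $K=106$ is used instead, the quantizer still saturates at $k=2$. Now $\|p(2)\|_\infty=152.32$, $\|\delta(2)\|<28$, $\beta(2)=6$, and $\alpha=15$, so (22) holds at $k=2$. For large levels, this variant obeys the design rule (13). The non-saturation claim of [1] thus fails for $\gamma_1<\frac12$ even if that rule is taken as an assumption.

## V. Conclusions

Comparison with ideal integrators reduces the convergence theorem for the zooming-in and holding protocol to an observer estimate and a one-step induction. Under A1 to A4, the original conditions (14), the corrected scaling bound (15), and suitable observer saturation levels, the quantizer never saturates and the asymptotic consensus error is $O(\sqrt\varepsilon)$. Attacks that block only some links are not covered, because the quantities in the induction are then no longer held constant.

## Appendix: Proof of Theorem 1

Proposition 1 shows that $\bar h$ is a good measurement of $g$. Proposition 2 shows that the network tolerates this measurement error. Throughout, $\varepsilon<1$ is small enough that $\sqrt\varepsilon\le\beta_0$ and $\tau_0\le T$.

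*Proposition 1: Assume A2 and A3. Suppose that on $[0,t^*)$, where $t^*\le\infty$, the solution exists and every $\rho_i$ lies in a compact set independent of $\varepsilon$. Then, with constants independent of $t^*$:*

*(i) $\rho_{ij}-\hat\rho_{ij}=O(\varepsilon)$ on $[\tau_0,t^*)$ for $1\le j\le r+1$.*

*(ii) If also $\bar\rho_{ij}=\hat\rho_{ij}$ on $[\tau_0,t^*)$ for all $i,j$, then $h-g=O(\tau_0)$ on $[0,t^*)$ and $\bar h-g=O(\tau_0)$ on $[\tau_0,t^*)$.*

*Proof of Proposition 1:* An update (7) either places $\chi_i$ within $\beta_0/2$ of $\bar h_i$ or, if the quantizer saturates, moves it toward $\bar h_i$ without passing it. Clipping bounds $\bar h_i$, so $\chi_i$ and $u_i$ are $O(1)$ whatever the states do. By A2, A3, and (3), the signals $\rho_i,z_i,\omega_i$ and their derivatives are $O(1)$ on $[0,t^*)$. Since $F_i\in C^1$, so are $\rho_{i,r+1}$ and its derivative.

Let $\eta_{ij}=(\rho_{ij}-\hat\rho_{ij})/\varepsilon^{r+1-j}$ for $1\le j\le r+1$, and let $b=[0,\dots,0,1]^{\rm T}$. Subtracting (5) from (3) gives

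$$
\dot\eta_i=\varepsilon^{-1}E\eta_i+b\,\dot\rho_{i,r+1},\qquad \eta_i(0)=O(\varepsilon^{-r}). \tag{19}
$$

As $E$ is Hurwitz, variation of constants gives $\eta_i(t)=O(\varepsilon^{-r}e^{-\kappa t/\varepsilon}+\varepsilon)$ for some $\kappa>0$. This is $O(\varepsilon)$ for $t\ge\varepsilon^{2/3}$, which proves (i).

The integrands in (11) are $O(1)$, so the interval $[0,\tau_0]$ contributes $O(\tau_0)$. After $\tau_0$, they equal $\varepsilon^{r-\ell}\eta_{i,\ell+1}$. Integrating (19) gives

$$
\int_{\tau_0}^t\eta_i\,\mathrm ds=\varepsilon E^{-1}\big[\eta_i-b\,\rho_{i,r+1}\big]_{\tau_0}^{t}=O(\varepsilon). \tag{20}
$$

Hence $h-g=O(\tau_0)$. Finally, (i) gives $\bar h-h=O(\varepsilon)$ on $[\tau_0,t^*)$. ∎

By (14) and (15), both $K_1$ and $C_h/\beta_0$ are less than $K+\frac12$. Fix $\theta\in(0,\frac12]$, independent of $\varepsilon$, such that

$$
\max\{(1+2\theta)K_1,\ C_h/\beta_0\}<K+\tfrac12-\theta. \tag{21}
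$$

*Proposition 2: Assume A1, (14), and (15). Suppose that $\|\bar h(kT)-g(kT)\|_\infty\le\theta\sqrt\varepsilon$ whenever $0<kT<t^*$. Then on $[0,t^*)$ the quantizer is not saturated and $\|g-h^*\mathbf 1\|\le2\alpha\beta_0$. If $t^*=\infty$ and A4 holds, then $\|g(t)-h^*\mathbf 1\|\le2\alpha\sqrt\varepsilon$ for all large $t$.*

*Proof of Proposition 2:* Put $W=cT\mathcal L$ and $s=1+2\theta\le2$. The vector $g((k+1)T)$ is already determined at time $kT$. Define

$$
p(k)=g((k+1)T)-\chi(k),\qquad \delta(k)=g((k+1)T)-h^*\mathbf 1,
$$

and note that $\delta(k)\perp\mathbf 1$. We claim that, whenever $kT<t^*$,

$$
\|p(k)\|_\infty<\big(K+\tfrac12-\theta\big)\beta(k),\qquad \|\delta(k)\|\le s\alpha\beta(k). \tag{22}
$$

Since $\chi(0)=0$, we have $g(T)=h(0)$. Thus $\|p(0)\|_\infty\le C_h$ and $\|\delta(0)\|\le\|h(0)\|\le\sqrt NC_h$. The case $k=0$ follows from (21) and the second bound in (15), which says $\sqrt NC_h<\alpha\beta_0$.

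Assume (22) at $k-1$, and write $\beta=\beta(k-1)\ge\sqrt\varepsilon$. The numerator of (6) differs from $p_i(k-1)$ by at most $\theta\beta$. So the quantizer is not saturated at time $kT$.

If $k\notin H_v$, then $p$, $\delta$, and the scale are all unchanged, and (22) persists.

If $k\in H_v$, put $\mu=g(kT)-\chi(k)$. By (2) and (7), $\|\mu\|_\infty\le(\frac12+\theta)\beta=s\beta/2$. Moreover, $g((k+1)T)=g(kT)-W\chi(k)$ and $W\chi(k)=W\delta(k-1)-W\mu$. Therefore

$$
\delta(k)=(I-W)\delta(k-1)+W\mu,\qquad p(k)=(I+W)\mu-W\delta(k-1).
$$

The matrix $I-W$ has norm $\rho_h$ on $\mathbf 1^\perp$. Also $\|W\|=cT\lambda_N$ and $\|I+W\|_\infty=1+2cTd^*$. By (12),

$$
\begin{aligned}
\|\delta(k)\|&\le s\beta\big(\rho_h\alpha+\tfrac12\sqrt N\,cT\lambda_N\big)=s\alpha\,\gamma_1\beta,\\
\|p(k)\|_\infty&\le s\beta\big(\tfrac12(1+2cTd^*)+cT\lambda_N\alpha\big)=sK_1\,\gamma_1\beta.
\end{aligned}
$$

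Since $\gamma_1\beta\le\beta(k)$, these bounds and (21) give (22) at $k$.

Between sampling instants $g$ is affine. So $g-h^*\mathbf 1$ equals $\delta(0)$ on $[0,T]$, and it is a convex combination of $\delta(k-1)$ and $\delta(k)$ on $[kT,(k+1)T]$. The stated bounds follow because $\beta(k)\le\beta_0$ always, and $\beta(k)=\sqrt\varepsilon$ after finitely many successful transmissions. ∎

*Proof of Theorem 1:* Suppose first that $M_j>M_j^*$ for all $j$. We show that (13) holds.

Let $t^*>0$ be the supremum of the times up to which the solution exists with $\|h\|_\infty\le R$. On $[0,t^*)$ we have $|\rho_{ij}|\le M_j^*$. For small $\varepsilon$, Proposition 1(i) then gives $|\hat\rho_{ij}|<M_j$ on $[\tau_0,t^*)$, so Proposition 1(ii) applies. Since $\tau_0=o(\sqrt\varepsilon)$, Proposition 2 applies as well. Hence, on $[0,t^*)$,

$$
\|h\|_\infty\le|h^*|+2\alpha\beta_0+O(\tau_0)\le R-\tfrac12.
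$$

None of the smallness requirements on $\varepsilon$ depends on $t^*$, the initial state, or the attack.

The agent states are bounded on $[0,t^*)$, and the observer is a linear system with bounded inputs. If $t^*$ were finite, the solution would therefore continue past $t^*$ with $\|h\|_\infty<R$, a contradiction. Thus $t^*=\infty$, and (13) holds.

Under either hypothesis on the levels, we now have (13). Proposition 1 with $t^*=\infty$ gives (16), together with $h-g=O(\tau_0)$ and $\bar h(kT)-g(kT)=O(\tau_0)$ for $k\ge1$. For small $\varepsilon$, Proposition 2 then shows that the quantizer is never saturated and that

$$
\limsup_{t\to\infty}|h_i(t)-h^*|\le2\alpha\sqrt\varepsilon+O(\tau_0)=O(\sqrt\varepsilon).
$$

Lemma 1 turns this into (17). ∎

## References

[1] M. Ran, S. Feng, J. Li, and L. Xie, "Quantized consensus under data-rate constraints and DoS attacks: A zooming-in and holding approach," *IEEE Trans. Autom. Control*, vol. 68, pp. 5397–5412, 2023; arXiv:2207.08332.

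[2] R. Carli, F. Bullo, and S. Zampieri, "Quantized average consensus via dynamic coding/decoding schemes," *Int. J. Robust Nonlinear Control*, vol. 20, 2010.

[3] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, vol. 56, pp. 279–292, 2011.

[4] M. Ran and L. Xie, "Practical output consensus of nonlinear heterogeneous multi-agent systems with limited data rate," *Automatica*, vol. 129, 2021; arXiv:2104.13179.

[5] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, pp. 2930–2944, 2015.

[6] S. Feng and H. Ishii, "Dynamic quantized consensus of general linear multi-agent systems under denial-of-service attacks," arXiv:2004.13815.

[7] S. Feng, M. Ran, H. Ishii, and S. Xu, "Dynamic quantized consensus under DoS attacks: Towards a tight zooming-out factor," arXiv:2306.00279.

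[8] S. Feng, M. Ye, L. Xie, and S. Xu, "Quantized distributed Nash equilibrium seeking under DoS attacks," arXiv preprint, Aug. 2023.

[9] L. B. Freidovich and H. K. Khalil, "Performance recovery of feedback-linearization-based designs," *IEEE Trans. Autom. Control*, vol. 53, pp. 2324–2334, 2008.

[10] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *Advances in Neural Information Processing Systems*, 2018.
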